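# A dimension-free Wasserstein central limit theorem for subgaussian vectors and the diffusion approximation of stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing stochastic gradient descent (SGD) by a diffusion treats sums of gradient noise as Gaussian. In large models these sums may have far fewer terms than there are parameters. We prove a central limit theorem for this regime. For $n$ i.i.d. vectors that are subgaussian with constant $K$ relative to their covariance $\Sigma$, the 2-Wasserstein distance from the normalized sum to its Gaussian limit is at most $CK^2\sqrt{\operatorname{tr}\Sigma}\,\log(n+1)/\sqrt n$, with $C$ universal. For the second Zolotarev distance we obtain the optimal order in $n$, $K$ and $\operatorname{tr}\Sigma$. We also characterize the families of laws, of arbitrary dimensions, whose relative Wasserstein error tends to zero uniformly. As a consequence, under Lipschitz conditions and on bounded time intervals, SGD with such subgaussian noise can be coupled to its state-dependent diffusion with mean square error $\mathcal O(K^2\sqrt h\log(2/h))$, where $h$ is the learning rate. No relation between $h$ and the dimension is required.

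**Keywords:** Stochastic gradient descent, stochastic differential equation, strong approximation, central limit theorem, Wasserstein distance, subgaussian vectors

## 1 Introduction

Consider the SGD iteration in $\mathbb R^d$ with learning rate $h\in(0,1]$,

$$\chi_{n+1}=\chi_n+hH_{z_n}(\chi_n),\qquad \chi_0=\theta_0. \tag{1}$$

The samples $z_n$ are i.i.d., and typically $H_z=-\nabla R_z$ for a sample risk $R_z$. Write $\bar H(\theta)$ and $\Sigma(\theta)$ for the mean and covariance of $H_z(\theta)$. Two standard continuous-time models of (1) are

$$dX_t=\bar H(X_t)\,dt+\sqrt{h\Sigma(X_t)}\,dW_t, \tag{2}$$

$$dX^{\rm CC}_t=\bar H(X^{\rm CC}_t)\,dt+\sqrt{h\Sigma_0}\,dW_t. \tag{3}$$

They are called stochastic gradient flow with non-constant covariance (NCC-SGF) and with constant covariance (CC-SGF). The choice $\Sigma_0=0$ gives gradient flow (GF).

Ankirchner and Perko (2024) ask what is gained by the diffusion term. They fix the learning problem and let $h\downarrow0$. All three models then have weak order one, and they differ in the leading constant.

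In a large model the situation is different. The variance $h\operatorname{tr}\Sigma$ produced per unit of time can be of order one, so the noise is part of the leading behavior. Moreover, the number $1/h$ of steps per unit of time can be much smaller than $d$. The noise accumulated by SGD is then a sum of few vectors in a space of many dimensions. Is the Gaussian noise in (2) still justified? Which property of the gradient noise decides this?

These are questions about the central limit theorem. For isotropic summands without further regularity, the available bounds on the Wasserstein distance between a normalized sum of $n$ terms and its Gaussian limit are of order $d/\sqrt n$. Both vectors have size $\sqrt d$, so these bounds are informative only for $n\gg d$. We show that for subgaussian summands $n\gg1$ suffices.

### Summary of contributions

- For i.i.d. vectors that are subgaussian with constant $K$ relative to their covariance, we bound the Wasserstein distance by $CK^2\sqrt{\operatorname{tr}\Sigma}\log(n+1)/\sqrt n$. For fixed $K$ this is optimal up to the logarithm. We bound the second Zolotarev distance by $CK\operatorname{tr}\Sigma\sqrt{\log(2K)/n}$, which is optimal up to the constant. No density, independence of coordinates or functional inequality is assumed.

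- We prove a converse. A family of square-integrable laws satisfies the Wasserstein central limit theorem uniformly, relative to the total variance, if and only if it can be approximated uniformly in $L^2$ by subgaussian laws.

- For SGD with mean square Lipschitz increments, on a bounded time interval, we deduce dimension-free strong error bounds for NCC-SGF and a necessary condition for its accuracy. GF and CC-SGF have an error of order one whenever their noise law differs by order one from that of NCC-SGF at the initial point.

- For linear regression with subgaussian data and $p$ outputs, at learning rates up to the stability scale, NCC-SGF is accurate if $hp\log^2(2/h)$ is small, whatever the number of features. It can fail when $hp$ is of order one.

**Related Work** Zhai (2018) proves the bound $5\beta\sqrt d(1+\log n)/\sqrt n$ for summands of norm at most $\beta$. For isotropic summands $\beta\ge\sqrt d$. Eldan et al. (2020) improve the logarithm, and Bonis (2020) works under fourth moments. Bounds of order $\sqrt{d/n}$ are known when the law has a suitable Stein kernel, for instance under a Poincaré inequality (Courtade et al., 2019). Subgaussian laws may be discrete and need have neither property. See Cattaneo et al. (2026, Section 4.3) for a recent overview. To our knowledge, no dimension-free bound on the relative error was known for general subgaussian vectors.

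Our proof uses three earlier ideas.

1. Subgaussian vectors are dominated in convex order by Gaussian ones. This strengthening of Talagrand's comparison theorem is due to van Handel (2025), building on a tensorization argument of J. Liu.
2. Such domination can be realized by a martingale coupling with strongly log-concave conditional laws. We recall this idea from the work of Hua et al. (2026) on Talagrand's convexity problem.
3. Strongly log-concave laws have Brownian embeddings with bounded integrands (Eldan et al., 2020; Eldan and Mikulincer, 2020).

Together these give Lemma 12, for which we claim no novelty and include a proof. Adding summands one at a time to a growing Gaussian follows Zhai (2018). The new ingredients are the coupling in Section 4.2 and the estimates of its systematic error.

The models (2) and (3) go back to Li et al. (2017) and Mandt et al. (2015). Fontaine et al. (2021) bound the strong error of (2) through the Wasserstein distance between the gradient noise and a Gaussian. Proposition 7 is a block version of that argument. High-dimensional limits of statistics of SGD are known for Gaussian data and for data built from independent coordinates (Collins-Woodfin et al., 2024; Gheissari and Jagannath, 2025; Fan and Wang, 2026). We instead couple the whole parameter vector.

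## 2 General results on Gaussian approximation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|U\|_2=(\mathbb E|U|^2)^{1/2}$. The distance $W_2(U,V)$ is the infimum of $\|U-V\|_2$ over all couplings. For centered square-integrable $U,V$, the second Zolotarev distance is

$$\zeta_2(U,V)=\sup\{|\mathbb E\varphi(U)-\mathbb E\varphi(V)|:\ \varphi\in C^2,\ \|\nabla^2\varphi\|_{\rm op}\le1\}.$$

Given a matrix $Q\succeq0$, we call a random vector $\eta$ *$Q$-subgaussian* if $\mathbb Ee^{\langle v,\eta\rangle}\le e^{\langle v,Qv\rangle/2}$ for all $v$. Such a vector is centered and takes values in the range of $Q$.

### The central limit theorem

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma\neq0$. Put $S_n=n^{-1/2}\sum_{i\le n}\xi_i$ and let $G\sim\mathcal N(0,\Sigma)$. Define

$$\delta_\xi(K)=\inf\left\{\frac{\|\xi-\eta\|_2}{\|\xi\|_2}:\ \eta\text{ is }K^2\Sigma\text{-subgaussian}\right\}\in[0,1],$$

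where the infimum also runs over all couplings. In this subsection $c,C>0$ are universal constants.

**Theorem 1** *For all $d,n\in\mathbb N$ and $K\ge1$,*

$$\delta_\xi(\sqrt n)^2\ \le\ \frac{W_2^2(S_n,G)}{\operatorname{tr}\Sigma}\ \le\ \frac{4\,\zeta_2(S_n,G)}{\operatorname{tr}\Sigma}\ \le\ C\left(\delta_\xi(K)+K\sqrt{\frac{\log(2K)}{n}}\right). \tag{4}$$

Since $\delta_\xi$ is nonincreasing, the following is immediate.

**Corollary 2** *Let $\mathcal P$ be any family of nonzero centered square-integrable random vectors, of arbitrary dimensions. Then*

$$\lim_{n\to\infty}\sup_{\xi\in\mathcal P}\frac{W_2^2(S_n,G)}{\operatorname{tr}\Sigma}=0\quad\Longleftrightarrow\quad\lim_{K\to\infty}\sup_{\xi\in\mathcal P}\delta_\xi(K)=0 .$$

For exactly subgaussian summands, the Wasserstein rate in $n$ can be improved.

**Theorem 3** *If $\xi$ is $K^2\Sigma$-subgaussian, then for all $d,n\in\mathbb N$,*

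$$W_2(S_n,G)\le CK^2\sqrt{\operatorname{tr}\Sigma}\ \frac{\log(n+1)}{\sqrt n}.$$

The next variant is convenient when no lower bound on $\Sigma$ is available.

**Proposition 4** *Let $K\ge1$, and let $\eta$ be $K^2Q$-subgaussian with $\mathbb E|\eta|^2\le\operatorname{tr}Q$. For any coupling of $\xi$ and $\eta$,*

$$W_2^2(S_n,G)\le C\|\xi-\eta\|_2^2+C\operatorname{tr}Q\left(\frac{K^2\log(2K)}{n}\right)^{1/3}.$$

**Remark 5** (Sharpness) If $\xi$ has independent Rademacher coordinates, then $S_n$ lies on a grid of spacing $2/\sqrt n$. Hence $W_2(S_n,G)\ge c\sqrt{d/n}$, and Theorem 3 is optimal for fixed $K$ up to the logarithm.

Next let the coordinates be independent standardized Bernoulli variables with parameter $q\le1/4$. By the inequality of Kearns and Saul (1998), $\xi$ is $K^2I$-subgaussian with $K^2\asymp1/(q\log(1/q))$. Thus $K^2\log(2K)\asymp1/q$. A coordinate has third moment $\mu_3\asymp q^{-1/2}$ and fourth moment $\mathcal O(1/q)$. So for $nq\ge C$ each coordinate $S_n^j$ satisfies

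$$\mathbb Ee^{iS_n^j}=\exp\Big(-\tfrac12-\tfrac{i\mu_3}{6\sqrt n}+\mathcal O\big(\tfrac1{nq}\big)\Big).$$

The test function $\sum_j\sin x_j$ gives $\zeta_2(S_n,G)\ge c\,dK\sqrt{\log(2K)/n}$. The last term in (4) is therefore optimal, including its logarithm.

### Stochastic gradient flow with non-constant covariance

Let the samples have law $\nu$ on a standard Borel space, and let $H$ be jointly measurable. Write $\xi_z(\theta)=H_z(\theta)-\bar H(\theta)$ for the gradient noise. Fix $T>0$ and $L\ge1$. In statements about SGD, the constants $c,C$ depend only on $L$ and $T$.

**Assumption (A1)** *For all $\theta,\theta'\in\mathbb R^d$,*

$$|\bar H(\theta)-\bar H(\theta')|^2+h\,\mathbb E|\xi_z(\theta)-\xi_z(\theta')|^2\le L^2|\theta-\theta'|^2 .$$

**Assumption (A2)** *We have $|\bar H(\theta_0)|^2+h\operatorname{tr}\Sigma(\theta_0)\le L^2$.*

The factors $h$ allow gradient noise of size $h^{-1/2}$, as occurs in high dimension.

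We represent (2) as in Gess et al. (2024). Let $(e_i)$ be an orthonormal basis of $L^2(\nu)$, put $\sigma_i(\theta)=\mathbb E[\xi_z(\theta)e_i(z)]$, and let $W^i$ be independent Brownian motions. By (A1) and Parseval's identity,

$$dX_t=\bar H(X_t)\,dt+\sqrt h\sum_i\sigma_i(X_t)\,dW^i_t,\qquad X_0=\theta_0, \tag{5}$$

has a unique strong solution. It is a weak solution of (2), because $\sum_i\sigma_i\sigma_i^\top=\Sigma$. For a process $Y$ started at $\theta_0$, define the strong error

$$\mathcal E(Y)=\inf\ \max_{n\le T/h}\mathbb E|\chi_n-Y_{nh}|^2,$$

where the infimum runs over couplings of the two processes. Put $\delta_\theta=\delta_{\xi_z(\theta)}$, with $\delta_\theta=0$ if $\Sigma(\theta)=0$.

**Theorem 6** *Assume (A1) and (A2), and let $K\ge1$.*

*(i) We have $\mathcal E(X)\le C\sup_\theta\delta_\theta(K)+C\big(hK^2\log(2K)\big)^{1/3}$.*

*(ii) If $\xi_z(\theta)$ is $K^2\Sigma(\theta)$-subgaussian for every $\theta$, then $\mathcal E(X)\le CK^2\sqrt h\log(2/h)$.*

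*(iii) If $h\operatorname{tr}\Sigma(\theta_0)\ge L^{-2}$, then for every integer $1\le m\le T/h$,*

$$\delta_{\theta_0}(\sqrt m)^2\le C\Big(\frac{\mathcal E(X)}{mh}+mh\Big).$$

Consider a sequence of problems with $h\to0$, fixed $L$, and $h\operatorname{tr}\Sigma(\theta_0)\ge L^{-2}$. By (i), NCC-SGF is asymptotically exact if $\delta_\theta(K)\to0$ uniformly in $\theta$ for some $K$ with $hK^2\log(2K)\to0$. By (iii), it is necessary that $\delta_{\theta_0}(K)\to0$ for some $K$ with $hK^2\to0$. The two scales differ by a logarithm. We do not claim that the powers of $h$ in (i) and (ii) are optimal.

The link between the two subsections is the following. Let $S_m(\theta)$ be the normalized sum of $m$ independent copies of $\xi_z(\theta)$.

**Proposition 7** *Assume (A1) and (A2). Let $m\in\mathbb N$ and $\tau=mh$.*

*(i) If $hW_2^2\big(S_m(\theta),\mathcal N(0,\Sigma(\theta))\big)\le w(1+|\theta-\theta_0|^2)$ for all $\theta$, then $\mathcal E(X)\le C(\tau+w)$.*

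*(ii) If $\tau\le T$, then*

$$\sqrt{\mathcal E(X)}\ge\sqrt{h\tau}\ W_2\big(S_m(\theta_0),\mathcal N(0,\Sigma(\theta_0))\big)-C\tau .$$

*If $h\operatorname{tr}\Sigma_0\le L^2$, the same holds for $X^{\rm CC}$ with the Gaussian law $\mathcal N(0,\Sigma_0)$.*

### Gradient flow and constant covariance

**Theorem 8** *Assume (A1), (A2) and $h\operatorname{tr}\Sigma_0\le L^2$. Put $\beta=\sqrt h\,W_2\big(\mathcal N(0,\Sigma(\theta_0)),\mathcal N(0,\Sigma_0)\big)$. If $h\le c\beta^2$, then $\mathcal E(X^{\rm CC})\ge c\beta^4$.*

For gradient flow, $\beta^2=h\operatorname{tr}\Sigma(\theta_0)$.

## 3 A comparison of continuous-time approximations for high-dimensional linear regression

### 3.1 The statistical learning setting

Let the features $x\in\mathbb R^d$ and residuals $\varepsilon\in\mathbb R^p$ be independent, with covariances $\kappa$ and $\Lambda$. Assume that $x$ is $L^2\kappa$-subgaussian and $\varepsilon$ is $L^2\Lambda$-subgaussian. The labels are $y=\theta^{*\top}x+\varepsilon$. The parameter $\theta$ is now a $d\times p$ matrix, and the sample risk is $\frac12|\theta^\top x-y|^2$. Thus

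$$H_z(\theta)=-xr^\top,\qquad r=(\theta-\theta^*)^\top x-\varepsilon .$$

We assume

$$\|\kappa\|_{\rm op},\quad h\operatorname{tr}\kappa,\quad\operatorname{tr}\Lambda,\quad|\theta_0-\theta^*|\ \le\ L. \tag{6}$$

This permits learning rates at the stability scale $1/\operatorname{tr}\kappa$.

If $U$ is $Q$-subgaussian and $Z$ is an independent standard Gaussian vector, then $\mathbb Ee^{\lambda|U|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle U,Z\rangle}\le\mathbb Ee^{\lambda\langle Z,QZ\rangle}$. Diagonalizing $Q$ and using Jensen's inequality gives

$$\mathbb E\exp\big(|U|^2/(4\operatorname{tr}Q)\big)\le2. \tag{7}$$

By (6), (7) and the Cauchy–Schwarz inequality, (A1) and (A2) hold with a constant depending only on $L$.

### 3.2 Theoretical comparison

**Proposition 9** *In this setting, $\mathcal E(X)\le C\big(hp\log^2(2/h)\big)^{1/4}$.*

**Proof** Put $\omega=hp\log^2(2/h)$. We may assume $\omega\le1$, since always $\mathcal E(X)\le C$ (see Section 4.4).

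Fix $\theta$ and let $V=\operatorname{Cov}r$. The vector $r$ is $L^2V$-subgaussian. Set $K^2=4L^2p\log(2/h)$ and $\Omega_0=\{|V^{-1/2}r|\le K\}$, with the inverse taken on the range of $V$. By (7), $\mathbb P(\Omega_0^c)\le h$. Let $\eta$ be the centered version of $-xr^\top1_{\Omega_0}$. Hölder's inequality and (7) give

$$\|\xi_z(\theta)-\eta\|_2^2\le C\sqrt h\operatorname{tr}\kappa\operatorname{tr}V,\qquad\|\eta\|_2^2\le C\operatorname{tr}\kappa\operatorname{tr}V .$$

For a matrix $U$ we have $|\langle U,xr^\top\rangle|1_{\Omega_0}\le K|V^{1/2}U^\top x|$. By (7), the right side has subgaussian norm at most $CK\operatorname{tr}(U^\top\kappa UV)^{1/2}$. Hence $\eta$ is $K^2Q$-subgaussian with $Q=C\,\kappa\otimes V$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Enlarging $C$, we also have $\mathbb E|\eta|^2\le\operatorname{tr}Q$.

Now $h\operatorname{tr}Q\le C(1+|\theta-\theta_0|^2)$ and $hK^2\log(2K)\le C\omega$. Propositions 4 and 7(i) yield

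$$\mathcal E(X)\le C\Big(mh+\sqrt h+\big(\tfrac{\omega}{mh}\big)^{1/3}\Big).$$

Take $m=\lceil\omega^{1/4}/h\rceil$. ∎

The other two models do not have this property, and some restriction on $p$ is needed.

**Proposition 10** *Let $x\sim\mathcal N(0,I_d)$, $\varepsilon\sim\mathcal N(0,I_p/p)$ and $h=1/d$.*

*(i) If $|\theta_0-\theta^*|=1$ and $d\ge C$, then GF and CC-SGF with $\Sigma_0=\Sigma(\theta^*)$ both have error at least $c$.*

*(ii) If $\theta_0=\theta^*$ and $C\le p\le d$, then $\mathcal E(X)\ge c\,hp$.*

**Proof** (i) A Gaussian moment computation gives $\operatorname{tr}\Sigma(\theta)=(d+1)|\theta-\theta^*|^2+d$. In both cases

$$\beta\ge\sqrt{h\operatorname{tr}\Sigma(\theta_0)}-\sqrt{h\operatorname{tr}\Sigma_0}\ge\sqrt2-1,$$

so Theorem 8 applies.

(ii) The matrix $S_m(\theta^*)$ has rank at most $m$. Its Gaussian limit is $Z/\sqrt p$, where $Z$ is a standard Gaussian $d\times p$ matrix. The squared distance from $Z$ to any matrix of rank at most $m$ is at least $|Z|^2-m\|Z\|_{\rm op}^2$. Also $\mathbb E\|Z\|_{\rm op}^2\le(\sqrt d+\sqrt p)^2+1\le5d$. Therefore $hW_2^2(S_m(\theta^*),Z/\sqrt p)\ge1-5m/p$. Apply Proposition 7(ii) with $m=\lfloor c_1p\rfloor$ and $c_1$ small. ∎

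For $p=1$ and $d\to\infty$ in the setting of (i), the strong error of NCC-SGF tends to zero and those of GF and CC-SGF do not.

## 4 Proofs of the general results

### 4.1 Preliminaries

The distance $\zeta_2$ satisfies the triangle inequality and is homogeneous of degree two. It does not increase when the same independent vector is added to both arguments. For centered $U,V$ we may normalize $\nabla\varphi(0)=0$, which gives

$$\zeta_2(U,V)\le\tfrac12\|U-V\|_2\big(\|U\|_2+\|V\|_2\big). \tag{8}$$

In particular $\zeta_2(U,0)\le\frac12\|U\|_2^2$.

Write $G_U$ for a centered Gaussian vector with the covariance of $U$. Given a coupling of centered $U$ and $V$, take $(G_U,G_V)$ jointly Gaussian with the covariance of $(U,V)$. Then

$$\|G_U-G_V\|_2=\|U-V\|_2. \tag{9}$$

Conditional expectation preserves the property of being $Q$-subgaussian. So every $Q$-subgaussian vector is an $L^2$ limit of finitely supported ones.

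The next inequality is due to Bołbotowski and Bouchitté (2025). We include a short proof.

**Lemma 11** *We have $W_2^2\le4\zeta_2$.*

**Proof** Let $f,g$ be bounded and continuous with $f(x)-g(y)\le|x-y|^2$. By Kantorovich duality and mollification, it suffices to find $\varphi$ with $f\le\varphi\le g$ and $|\varphi(z+w)+\varphi(z-w)-2\varphi(z)|\le4|w|^2$. Put

$$u(z)=2|z|^2+\inf_y\{g(y)+2|z-y|^2\}.$$

Let $\hat u$ be the convex envelope of $u$, and set $\varphi=\hat u-2|\cdot|^2$. Clearly $\varphi\le g$. For each $x$, the affine function $z\mapsto f(x)-2|z-x|^2+2|z|^2$ lies below $u$, and hence below $\hat u$. Taking $z=x$ gives $\varphi\ge f$.

The second differences of $u$ are at most $8|w|^2$. This bound passes to $\hat u$, by shifting all points of a convex combination by $\pm w$. So the second differences of $\hat u$ lie in $[0,8|w|^2]$, as required. ∎

The following lemma is proved in the appendix.

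**Lemma 12** *There is a universal $c_0\ge1$ with the following property. Let $\eta$ be finitely supported and $K^2I$-subgaussian, put $k=c_0K$, and let $B$ be a Brownian motion independent of $\eta$. Then there are symmetric matrices $0\preceq\Gamma_s\preceq kI$, progressively measurable for the filtration generated by $\eta$ and $B$, such that*

$$\eta+\int_0^1\Gamma_s\,dB_s\sim\mathcal N(0,k^2I).$$

### 4.2 Adding one summand to a Gaussian

Let $\eta,B,\Gamma,k$ be as in Lemma 12, with $K\ge1$, and let $\Sigma_\eta=\operatorname{Cov}\eta$. Put $D_s=k^2I-\Gamma_s^2$ and $\bar D_s=\mathbb ED_s$. Comparing covariances in Lemma 12 gives

$$0\preceq D_s\preceq k^2I,\qquad\int_0^1\bar D_s\,ds=\Sigma_\eta. \tag{10}$$

Fix $t\ge2k^2$, and set $\rho=k/\sqrt t$ and $a=\sqrt{t-k^2}$. Let $B'$ be a further independent Brownian motion, and let $(\mathcal F_s)$ be generated by $\eta,B,B'$. Define

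$$A_s=(a^2I+D_s)^{1/2},\qquad\bar A_s=(a^2I+\bar D_s)^{1/2},$$

$$Y_s=\int_0^s\Gamma\,dB+\int_0^sA\,dB',\qquad e=\int_0^1(\bar A-A)\,dB'.$$

Since $\Gamma^2+A^2=tI$, Lévy's characterization shows that $\tilde B_s=Y_s/\sqrt t$ is an $(\mathcal F_s)$-Brownian motion. In particular it is independent of $\eta$.

Write $Y=Y_1$. The vector $Y+\eta+e$ is the sum of the two independent Gaussian vectors $\eta+\int_0^1\Gamma\,dB$ and $\int_0^1\bar A\,dB'$. Thus

$$Y\sim\mathcal N(0,tI)\text{ is independent of }\eta,\qquad Y+\eta+e\sim\mathcal N(0,tI+\Sigma_\eta). \tag{11}$$

So $e$ is a correction that makes $Y+\eta$ exactly Gaussian.

To estimate it, put $F=A-aI$ and $\bar F=\bar A-aI$. For $0\le x\le k^2$ we have $0\le\sqrt{a^2+x}-a\le x/(2a)$ and $x^2\le k^2x$. Together with (10) and $a^2\ge t/2$, this gives

$$\|F_s\|_{\rm op},\|\bar F_s\|_{\rm op}\le\frac{\rho k}{\sqrt2},\qquad\int_0^1\mathbb EF_s^2\,ds\preceq\frac{\rho^2}2\Sigma_\eta,\qquad\int_0^1\bar F_s^2\,ds\preceq\frac{\rho^2}2\Sigma_\eta. \tag{12}$$

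Fix a positive definite weight $Q$ and put $v=\operatorname{tr}(Q\Sigma_\eta)$. From $(\bar F-F)^2\preceq2\bar F^2+2F^2$ we get

$$\|Q^{1/2}e\|_2^2\le2\rho^2v. \tag{13}$$

We also need to control the correlation of $e$ with functions of $Y$. The cross variation of $\int(\bar A-A)\,dB'$ and $(Y_s)$ has density $J=(\bar A-A)A$. Hence, for every square-integrable vector $g=\mathbb Eg+\int_0^1M_s\,dY_s$,

$$\mathbb E\langle Q^{1/2}e,g\rangle=\int_0^1\mathbb E\langle Q^{1/2}J_s,M_s\rangle\,ds. \tag{14}$$

Using $D=2aF+F^2$ and $\bar D=2a\bar F+\bar F^2$, we can write

$$J=\tfrac12(\bar D-D)+R,\qquad R=\bar FF-\tfrac12F^2-\tfrac12\bar F^2. \tag{15}$$

The matrix $\bar D-D$ need not be small. However, it is a centered functional of $(\eta,B)$, and $B$ is only weakly correlated with $\tilde B$. The next lemma uses this.

**Lemma 13** *Let $N$ be a square-integrable random matrix that is a functional of $(\eta,B)$. Let $M=\mathbb EM+\sum_l\int_0^1b_u^l\,d\tilde B_u^l$ be a square-integrable random matrix.*

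*(i) We have $|\mathbb E\langle N,M-\mathbb EM\rangle|\le\rho\|N\|_2\|M\|_2$.*

*(ii) If $N$ and the $b^l$ are symmetric, $\sum_l(b^l_u)^2\preceq I$, and $Q\preceq N\preceq\lambda Q$, then*

$$|\mathbb E\langle N,M-\mathbb EM\rangle|\le\rho\sqrt{2\log\lambda}\ \mathbb E\operatorname{tr}N .$$

**Proof** By martingale representation, $P_u=\mathbb E[N|\mathcal F_u]$ satisfies $dP_u=\sum_j\alpha_u^j\,dB^j_u$. Put $\gamma^j=t^{-1/2}\sum_l\Gamma_{lj}b^l$. Since $d[B^j,\tilde B^l]=t^{-1/2}\Gamma_{lj}\,du$,

$$\mathbb E\langle N,M-\mathbb EM\rangle=\mathbb E\int_0^1\sum_j\langle\alpha^j_u,\gamma^j_u\rangle\,du. \tag{16}$$

For every vector $w$ we have $\sum_j|\gamma^jw|^2\le\rho^2\sum_l|b^lw|^2$. Part (i) now follows from the Cauchy–Schwarz inequality and Itô's isometry.

In case (ii), the same inequality gives $\sum_j(\gamma^j)^2\preceq\rho^2I$. Work in an eigenbasis of $P_u$, with eigenvalues $p_i$, and put

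$$\mathcal I_u=\sum_j\sum_{i,i'}\frac{2(\alpha^j_{ii'})^2}{p_i+p_{i'}} .$$

By the Cauchy–Schwarz inequality,

$$\Big|\sum_j\langle\alpha^j,\gamma^j\rangle\Big|\le\mathcal I_u^{1/2}\Big(\sum_j\operatorname{tr}\big(P_u(\gamma^j)^2\big)\Big)^{1/2}\le\rho\,(\mathcal I_u\operatorname{tr}P_u)^{1/2}. \tag{17}$$

The martingale $P$ stays in the compact set $\{Q\preceq P\preceq\lambda Q\}$. The function $\Phi(P)=\operatorname{tr}\big(P(\log P-\log Q)\big)$ is smooth near this set. On it, operator monotonicity of the logarithm gives $0\le\Phi(P)\le\log\lambda\cdot\operatorname{tr}P$. The Hessian of $\Phi$ satisfies

$$\nabla^2\Phi(P)[\alpha,\alpha]=\sum_{i,i'}\frac{\log p_i-\log p_{i'}}{p_i-p_{i'}}\,\alpha_{ii'}^2\ \ge\ \sum_{i,i'}\frac{2\alpha_{ii'}^2}{p_i+p_{i'}},$$

because the logarithmic mean is at most the arithmetic mean. The quotient is read as $1/p_i$ when $p_i=p_{i'}$. Itô's formula yields

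$$\mathbb E\int_0^1\mathcal I_u\,du\le2\,\mathbb E[\Phi(P_1)-\Phi(P_0)]\le2\log\lambda\cdot\mathbb E\operatorname{tr}N .$$

Combine this with (16), (17) and $\mathbb E\operatorname{tr}P_u=\mathbb E\operatorname{tr}N$. ∎

**Lemma 14** *Let $K\ge1$, let $U$ be $K^2Q$-subgaussian, and let $Z_Q\sim\mathcal N(0,Q)$ be independent of $U$ and $G_U$. For all $u>0$,*

$$\zeta_2\big(U+\sqrt uZ_Q,\ G_U+\sqrt uZ_Q\big)\le CK\sqrt{\frac{\log(2K)}u}\ \big(\operatorname{tr}Q+\mathbb E|U|^2\big).$$

**Proof** By restricting to the range of $Q$ and using (8) and (9), we may assume that $Q$ is invertible and $U$ is finitely supported. Put $\eta=Q^{-1/2}U$, so that $v=\mathbb E|U|^2$. The left side is always at most $v$, which settles the case $u<4k^2$.

Otherwise, use the coupling above with $t=u/2$. Let $\|\nabla^2\varphi\|_{\rm op}\le1$ and put $\psi(x)=\mathbb E\varphi(x+\sqrt tZ_Q)$. By (11), we must bound

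$$\Delta=\mathbb E\psi\big(Q^{1/2}(Y+\eta+e)\big)-\mathbb E\psi\big(Q^{1/2}(Y+\eta)\big).$$

Let $g=\nabla\psi(Q^{1/2}Y)$. Since $\nabla\psi$ is 1-Lipschitz, (13) gives

$$|\Delta-\mathbb E\langle Q^{1/2}e,g\rangle|\le\|Q^{1/2}\eta\|_2\|Q^{1/2}e\|_2+\tfrac12\|Q^{1/2}e\|_2^2\le(\sqrt2\rho+\rho^2)v. \tag{18}$$

By Itô's formula, $g=\mathbb Eg+\int_0^1M_sQ^{1/2}dY_s$. Here $M_s=m_s(\tilde B_s)$, where

$$m_s(y)=\mathbb E\,\nabla^2\varphi\big(\sqrt t\,Q^{1/2}(y+\sqrt{2-s}\,Z)\big),\qquad Z\sim\mathcal N(0,I).$$

The process $M$ is a symmetric matrix martingale with $\|M_s\|_{\rm op}\le1$. Its integrands with respect to $\tilde B$ are $b_s^l=\partial_lm_s(\tilde B_s)$. Gaussian integration by parts gives $\partial_lm_s=(2-s)^{-1/2}\mathbb E[Z_l\nabla^2\varphi(\cdots)]$. By Bessel's inequality, for every vector $w$,

$$\sum_l|\partial_lm_s(y)w|^2\le\mathbb E|\nabla^2\varphi(\cdots)w|^2\le|w|^2 .$$

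Thus $\sum_l(b^l_s)^2\preceq I$.

Put $N_s=Q+Q^{1/2}D_sQ^{1/2}$. By (14) and (15),

$$\mathbb E\langle Q^{1/2}e,g\rangle=-\frac12\int_0^1\mathbb E\langle N_s,M_s-\mathbb EM_s\rangle\,ds+\int_0^1\mathbb E\langle Q^{1/2}R_sQ^{1/2},M_s\rangle\,ds .$$

The trace norm of $Q^{1/2}RQ^{1/2}$ is at most $\operatorname{tr}\big(Q(F^2+\bar F^2)\big)$. By (12), the second term is therefore at most $\rho^2v$ in absolute value.

For the first term, note that $Q\preceq N_s\preceq(1+k^2)Q$. Lemma 13(ii) and (10) bound its absolute value by

$$\tfrac12\rho\sqrt{2\log(1+k^2)}\,(\operatorname{tr}Q+v).$$

Together with (18) and $\rho=c_0K\sqrt{2/u}\le1$, this proves the lemma. ∎

### 4.3 Proof of the central limit theorems

**Proof of Theorem 1** The middle inequality is Lemma 11.

For the last inequality, let $G'$ be an independent copy of $G$. Replacing the summands by Gaussians one at a time gives

$$n\,\zeta_2(S_n,G)\le\sum_{j=0}^{n-1}\zeta_2\big(\xi+\sqrt jG',\ G+\sqrt jG'\big).$$

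The term $j=0$ is at most $\operatorname{tr}\Sigma$. Let $\eta$ be $K^2\Sigma$-subgaussian with $\|\xi-\eta\|_2=\delta\|\xi\|_2$ and $\delta\le1$. By (8) and (9),

$$\zeta_2(\xi,\eta)+\zeta_2(G_\eta,G)\le3\delta\operatorname{tr}\Sigma .$$

Lemma 14 with $Q=\Sigma$ therefore bounds the $j$-th term, for $j\ge1$, by

$$\Big(3\delta+CK\sqrt{\log(2K)/j}\Big)\operatorname{tr}\Sigma .$$

Sum over $j$ and take the infimum over $\eta$.

For the first inequality, couple $(\xi_1,\dots,\xi_n)$ and $G$ so that $V=S_n-G$ satisfies $\|V\|_2=W_2(S_n,G)$. The spaces of centered square-integrable functions of the individual $\xi_i$ are mutually orthogonal. Hence

$$\sum_i\|\mathbb E[V|\xi_i]\|_2^2\le\|V\|_2^2 .$$

For some $i$ we thus have

$$\big\|\xi_i-\sqrt n\,\mathbb E[G|\xi_i]\big\|_2=\sqrt n\,\|\mathbb E[V|\xi_i]\|_2\le W_2(S_n,G).$$

The vector $\sqrt n\,\mathbb E[G|\xi_i]$ is $n\Sigma$-subgaussian by Jensen's inequality. ∎

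**Proof of Proposition 4** Let $S_n^\eta$ be the normalized sum of $n$ independent copies of $\eta$. Coupling the summands in independent pairs and using (9) gives

$$W_2(S_n,G)\le2\|\xi-\eta\|_2+W_2(S_n^\eta,G_\eta).$$

Add an independent $\sqrt\epsilon Z_Q$ to both $S_n^\eta$ and $G_\eta$. This changes their $\zeta_2$ distance by at most $\epsilon\operatorname{tr}Q$. Now replace the summands one at a time, using Lemma 14 with $u=\epsilon n$. We obtain

$$\zeta_2(S_n^\eta,G_\eta)\le\Big(\epsilon+CK\sqrt{\log(2K)/(\epsilon n)}\Big)\operatorname{tr}Q .$$

Choose $\epsilon=(K^2\log(2K)/n)^{1/3}$ and apply Lemma 11. ∎

**Proof of Theorem 3** Necessarily $K\ge1$, and we may assume that $\Sigma$ is invertible. We may also assume that $\xi$ is finitely supported. Indeed, the covariances of its finitely supported approximations converge to $\Sigma$, so the hypothesis eventually holds for them with $\sqrt2K$ in place of $K$.

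Use the coupling of Section 4.2 with $\eta=\Sigma^{-1/2}\xi$ and $Q=\Sigma$. Then $\Sigma_\eta=I$ and $v=\operatorname{tr}\Sigma$. We first show that the conditional mean of $e$ gains a factor $\rho$ over (13):

$$\|\mathbb E[Q^{1/2}e\,|\,Y]\|_2\le3\rho^2\sqrt v. \tag{19}$$

Let $g$ be a vector-valued function of $Y$ with $\|g\|_2\le1$. Write $g=\mathbb Eg+\int_0^1M_s\,dY_s$, where $M$ is adapted to $\tilde B$ and $\int_0^1\|M_s\|_2^2\,ds\le1/t$. Put $N_s=Q^{1/2}J_s$. By (14) and Lemma 13(i),

$$\mathbb E\langle Q^{1/2}e,g\rangle\le\int_0^1\big(|\mathbb EN_s|+\rho\|N_s\|_2\big)\|M_s\|_2\,ds .$$

Since $\|A\|_{\rm op}\le\sqrt t$, (13) gives $\int_0^1\|N_s\|_2^2\,ds\le2k^2v$. By (15), $\mathbb EN_s=Q^{1/2}\mathbb ER_s$, so (12) gives $\int_0^1|\mathbb EN_s|^2ds\le\rho^4k^2v$. The last display is therefore at most $(\rho^3+\sqrt2\rho^2)\sqrt v$. Taking the supremum over $g$ proves (19).

Now iterate, with $t_j=2k^2+j$ and $\rho_j^2=k^2/t_j$. Start from $Y^{(0)}\sim\mathcal N(0,t_0I)$. Given the past, draw $(\eta_j,e_j)$ from the conditional law of $(\eta,e)$ given $Y=Y^{(j)}$ in the coupling with $t=t_j$. Set

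$$Y^{(j+1)}=Y^{(j)}+\eta_j+e_j .$$

By (11) and induction, $Y^{(j)}\sim\mathcal N(0,t_jI)$ and the $\eta_j$ are independent copies of $\eta$.

Split each $e_j$ into $\mathbb E[e_j|Y^{(j)}]$ and a martingale difference. By (13), (19) and $\sum_{j<n}\rho_j^2\le k^2\log(n+1)$,

$$\Big\|Q^{1/2}\sum_{j<n}e_j\Big\|_2\le\Big(2v\sum_{j<n}\rho_j^2\Big)^{1/2}+3\sqrt v\sum_{j<n}\rho_j^2\le Ck^2\sqrt v\log(n+1).$$

Finally, $\sum_{j<n}\eta_j=Y^{(n)}-Y^{(0)}-\sum_{j<n}e_j$. Both $\|Q^{1/2}Y^{(0)}\|_2$ and $W_2(Q^{1/2}Y^{(n)},\sqrt nG)$ are at most $\sqrt{2k^2v}$. Use the triangle inequality and divide by $\sqrt n$. ∎

### 4.4 Proof of the stochastic gradient flow approximations

Assumptions (A1) and (A2) imply

$$|\bar H(\theta)|^2+h\operatorname{tr}\Sigma(\theta)\le2L^2(1+|\theta-\theta_0|^2). \tag{20}$$

Orthogonality of martingale increments and Gronwall's lemma then give, up to time $T$,

$$\mathbb E|\chi_n-\chi_l|^2\le C|n-l|h,\qquad\mathbb E|X_t-X_s|^2\le C|t-s|. \tag{21}$$

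The second bound also holds for $X^{\rm CC}$ if $h\operatorname{tr}\Sigma_0\le L^2$. In particular $\mathcal E(X)\le C$.

**Proof of Proposition 7** (i) We may assume $\tau\le1$. Let $X$ solve (5). We construct the samples in blocks of length $m$, using $W$ and independent uniform variables $U_j$. Let $\mathcal G_t$ be generated by $W$ up to time $t$ and by the $U_j$ with $(j+1)\tau\le t$.

Suppose $\vartheta_j=\chi_{jm}$ has been constructed and is $\mathcal G_{j\tau}$-measurable. Given $\mathcal G_{j\tau}$, the vector

$$G_j=\sqrt h\sum_i\sigma_i(\vartheta_j)\big(W^i_{(j+1)\tau}-W^i_{j\tau}\big)$$

has law $\mathcal N(0,h\tau\Sigma(\vartheta_j))$. Take an optimal coupling of this law with that of $\sqrt{h\tau}\,S_m(\vartheta_j)$, and extend it to the $m$ underlying samples. This can be done measurably in $\vartheta_j$ (Villani, 2009, Corollary 5.22). Use $U_j$ to draw $z_{jm},\dots,z_{jm+m-1}$ from their conditional law given $G_j$.

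Given $\mathcal G_{j\tau}$, the new block has law $\nu^{\otimes m}$. So all samples are i.i.d., and $\chi$ is an SGD process. The errors

$$e_j=h\sum_{n=jm}^{jm+m-1}\xi_{z_n}(\vartheta_j)-G_j$$

are martingale differences for $(\mathcal G_{j\tau})_j$. By the hypothesis and (21), $\mathbb E|e_j|^2\le C\tau w$.

For $j\tau\le T$ we have

$$\vartheta_j=\theta_0+\int_0^{j\tau}\bar H(\vartheta_{\lfloor t/\tau\rfloor})\,dt+\sqrt h\sum_i\int_0^{j\tau}\sigma_i(\vartheta_{\lfloor t/\tau\rfloor})\,dW^i_t+\sum_{l<j}e_l+r_j,$$

where

$$r_j=h\sum_{n<jm}\big(H_{z_n}(\chi_n)-H_{z_n}(\vartheta_{\lfloor n/m\rfloor})\big).$$

Split $r_j$ into its drift and martingale parts in the filtration of the samples. Then (A1) and (21) give $\mathbb E|r_j|^2\le C\tau$.

Subtract (5). By Itô's isometry, (A1) and (21), the quantities $\Delta_j=\mathbb E|\vartheta_j-X_{j\tau}|^2$ satisfy

$$\Delta_j\le C(\tau+w)+C\tau\sum_{l<j}\Delta_l .$$

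Gronwall's lemma gives $\Delta_j\le C(\tau+w)$. Times inside a block add at most $C\tau$, by (21).

(ii) Freeze the coefficients at $\theta_0$. By (A1) and (21),

$$\chi_m=\theta_0+\tau\bar H(\theta_0)+\sqrt{h\tau}\,S_m(\theta_0)+r,\qquad X_\tau=\theta_0+\tau\bar H(\theta_0)+\sqrt{h\tau}\,G+r',$$

where $G\sim\mathcal N(0,\Sigma(\theta_0))$ and $\|r\|_2+\|r'\|_2\le C\tau$. The claim follows from $W_2^2(\chi_m,X_\tau)\le\mathcal E(X)$ and the triangle inequality. The argument for $X^{\rm CC}$ is the same. ∎

**Proof of Theorem 6** By (20), Proposition 7(i) applies with $w$ equal to $2L^2$ times the supremum over $\theta$ of the relative squared Wasserstein error.

For (i), use Theorem 1 and take $m=\lceil(K^2\log(2K))^{1/3}h^{-2/3}\rceil$.

For (ii), we may assume $K^2\sqrt h\log(2/h)\le1$. Theorem 3 gives

$$\mathcal E(X)\le C\big(mh+K^4\log^2(m+1)/m\big).$$

Take $m=\lceil K^2h^{-1/2}\log(2/h)\rceil$, which is at most $2/h$.

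For (iii), combine Proposition 7(ii) with the first inequality in (4). ∎

**Proof of Theorem 8** By (9), $\sqrt h\,W_2(S_m(\theta_0),\mathcal N(0,\Sigma_0))\ge\beta$. Proposition 7(ii) gives

$$\sqrt{\mathcal E(X^{\rm CC})}\ge\sqrt\tau\beta-C\tau .$$

Since $\beta\le2L$, we can fix $c_1>0$ with $c_1\beta^2\le T$ and $C\sqrt{c_1}\le1/2$. If $h\le c_1\beta^2/2$, choose $\tau=mh$ in $[c_1\beta^2/2,\,c_1\beta^2]$. The right side is then at least $c\beta^2$. ∎

## 5 Appendix

Here we prove Lemma 12. The sources of the three steps are given in the introduction.

### 5.1 Subgaussian comparison

We use the following consequence of Talagrand's majorizing measure theorem (Vershynin, 2018, Section 8.6).

**Theorem 15** *There is a universal $c_*\ge1$ such that, for every $I$-subgaussian vector $U$ in any $\mathbb R^N$, a standard Gaussian vector $Z$, and every finite $\mathcal T\subset\mathbb R^N$,*

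$$\mathbb E\max_{w\in\mathcal T}\langle w,U\rangle\le c_*\,\mathbb E\max_{w\in\mathcal T}\langle w,Z\rangle .$$

**Lemma 16** (van Handel, 2025) *If $\eta$ is finitely supported and $I$-subgaussian, then $\mathbb Ef(\eta)\le\mathbb Ef(c_*Z)$ for every maximum $f$ of finitely many affine functions.*

**Proof** Write $f(x)=\max_i(u_i+\langle v_i,x\rangle)$. Let $\iota(x)$ be a maximizing index and put $\bar u=\mathbb Eu_{\iota(\eta)}$. For $\epsilon>0$, let $\mathcal T$ be the set of sequences $(i_1,\dots,i_N)$ with $\sum_ju_{i_j}\ge N(\bar u-\epsilon)$.

Apply Theorem 15 to the vector formed by $N$ independent copies $\eta_j$ of $\eta$. This gives

$$\frac1N\mathbb E\max_{\mathcal T}\sum_j\langle v_{i_j},\eta_j\rangle\le\frac1N\mathbb E\max_{\mathcal T}\sum_j\langle v_{i_j},c_*Z_j\rangle\le\mathbb Ef(c_*Z)-\bar u+\epsilon .$$

The sequence $(\iota(\eta_j))_j$ belongs to $\mathcal T$ with probability tending to one. So the left side is at least $\mathbb E\langle v_{\iota(\eta)},\eta\rangle-o(1)$. Let $N\to\infty$ and then $\epsilon\downarrow0$. ∎

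### 5.2 Proof of Lemma 12

Take $c_0=2c_*$ and rescale so that $k=1$. Lemma 16 then gives $\mathbb Ef(2\eta)\le\mathbb Ef(Z)$. Let $\eta$ take the values $x_i$ with probabilities $p_i>0$. For a tuple $\ell=(\ell_i)$ of affine functions, put

$$\Psi(\ell)=\mathbb E\log\sum_ip_ie^{\ell_i(Z)}-\sum_ip_i\ell_i(x_i).$$

Since $\eta$ and $Z$ are centered, adding a common affine function to all $\ell_i$ does not change $\Psi$. So we may normalize $\sum_ip_i\ell_i\equiv0$. Then $f=\max_i\ell_i\ge0$, and

$$\sum_ip_i\ell_i(x_i)=\tfrac12\sum_ip_i\ell_i(2x_i)\le\tfrac12\mathbb Ef(Z).$$

Therefore $\Psi(\ell)\ge\log\min_ip_i+\frac12\mathbb Ef(Z)$. On normalized tuples, $\mathbb Ef(Z)$ is continuous, positively homogeneous, and zero only at $\ell=0$. Hence $\Psi$ attains its minimum.

At a minimizer, put $\pi_i=p_ie^{\ell_i}/\sum_jp_je^{\ell_j}$. The first-order conditions read

$$\mathbb E\pi_i(Z)=p_i,\qquad\mathbb E[Z\pi_i(Z)]=p_ix_i .$$

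Couple $\eta$ and $Z$ by $\mathbb P(\eta=x_i|Z)=\pi_i(Z)$. Given $\eta=x_i$, the vector $Z-x_i$ is centered. Its density with respect to the standard Gaussian measure is

$$f_i(y)=p_i^{-1}\pi_i(x_i+y)\,e^{-\langle x_i,y\rangle-|x_i|^2/2}.$$

The function $\log f_i$ is concave, and its derivatives of every positive order are bounded.

On the event $\{\eta=x_i\}$, put $V_s(y)=\log\mathbb Ef_i(y+\sqrt{1-s}\,Z)$ and solve

$$dU_s=\nabla V_s(U_s)\,ds+dB_s,\qquad U_0=0 .$$

This is the Föllmer process. By Girsanov's theorem, $U_1$ has Gaussian density $f_i$. By Itô's formula, $U_s+(1-s)\nabla V_s(U_s)$ is a martingale with integrand

$$\Gamma_s=I+(1-s)\nabla^2V_s(U_s).$$

It starts at $\mathbb EU_1=0$, so $U_1=\int_0^1\Gamma_s\,dB_s$.

Differentiating $V_s$ twice gives $\Gamma_s=\operatorname{Cov}(U_1|U_s)/(1-s)\succeq0$. By Prékopa's theorem $V_s$ is concave, so $\Gamma_s\preceq I$. Finally, $\eta+U_1$ has the law of $Z$. ∎
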